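# The Price of Hidden Contexts in Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in which the learner sees only a distribution over the current context and must always keep its cumulative reward above a fraction $1-\alpha$ of that of a baseline policy. Existing regret bounds for this problem do not depend on how uncertain the contexts are. Let $s_t^2$ be the reward variance in round $t$, due to the hidden context and the observation noise. We give an algorithm that does not know these variances and satisfies the constraint for the realized contexts with high probability. In dimension $d$, for baseline rewards of constant order, its regret is
$$\tilde O\Big(d\sqrt{\textstyle\sum_{t}s_t^2}+\frac d\alpha+\frac{d^2}{\alpha}\sum_{t}\frac{s_t^2}{t}\Big).$$
We determine the minimax regret, up to logarithmic factors, for every prescribed variance sequence. We also show that the context variance disappears from the expected regret when contexts are disclosed after each decision, and that no deterministic algorithm attains our bound.

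## I. Introduction

A learning system that replaces an established policy should approach optimal performance without ever falling far behind that policy. Conservative bandits [2], [3] express this requirement as a constraint on cumulative reward. In many applications the decision must also be made from a forecast, before the context is known [4].

Lin et al. [1] combined these two features. Their main result, [1, Theorem 2], is the regret bound
$$\tilde O\Big(d\sqrt T+\frac{d^2\Delta_h}{\alpha r_\ell(\Delta_\ell+\alpha r_\ell)}\Big),$$
where the baseline's rewards lie in $[r_\ell,r_h]$ and its suboptimality gaps lie in $[\Delta_\ell,\Delta_h]$. With the general choice $\Delta_\ell=0$, $\Delta_h=1$ made in [1], the second term is $d^2/(\alpha r_\ell)^2$.

This bound is the same for good and bad forecasts. In the crop recommendation scenario of [1], one would like to know how much a better weather forecast saves, and whether it matters more in early or late seasons. The variance of the yield depends on the unknown reward function, so an algorithm should obtain these savings without being told the variances.

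Our contributions are the following.

- We give an algorithm that satisfies the constraint and has regret
$$\tilde O\Big(d\sqrt{\textstyle\sum_{t\le T}s_t^2}+\frac{d\,r_h}{\alpha r_\ell}+\frac{d^2}{\alpha r_\ell}\sum_{t\le T}\frac{s_t^2}{t}\Big)$$
against an adaptive environment (Theorem 1). The constraint thus charges the uncertainty of round $t$ with weight $1/t$. Its total cost is at most $\tilde O(d^2/(\alpha r_\ell))$, independently of $T$.
- We determine the minimax regret for every variance sequence, up to logarithms, when the baseline reward is a fixed constant (Theorem 2). Our algorithm attains it simultaneously for all nonincreasing sequences. It is also optimal for every bound on the total variance (Corollary 1).
- We identify the cost of hiding the contexts, which [1] describes as independent of the horizon. Contexts of variance $v$ force regret of order $d\sqrt{vT}+d^2v/\alpha$ for large $T$, even without observation noise. Both terms vanish if each context is disclosed after the decision.
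- We show that deterministic algorithms can be worse by a factor of order $d$, up to logarithms (Theorem 3).

Section II formulates the problem and Section III reviews related work. Section IV describes the algorithm, Section V analyzes it, and Section VI proves the lower bounds. Section VII concludes.

## II. Notations and Problem Formulation

Let $\mathcal X$ be a finite action set of any size and $\mathcal C$ a context set. The reward function is $r(x,c)=\langle\theta^\star,\phi_{x,c}\rangle$, with known features $\phi_{x,c}\in\mathbb R^d$ and unknown $\theta^\star$.

In round $t$ the environment announces a distribution $\mu_t$ on $\mathcal C$ and a baseline action $b_t$. These choices, and the law of the noise, may depend on the entire past. Let $\mathcal F_t$ be generated by the past and these choices. The learner selects $x_t$, possibly at random. A context $c_t\sim\mu_t$ is drawn independently of this randomization, and the learner observes
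$$y_t=r(x_t,c_t)+\eta_t.$$
In the *hidden model*, which is that of [1], $c_t$ is never observed. In the *disclosed model* [4], it is observed together with $y_t$.

**Assumption 1.** Given $\mathcal F_t$, the learner's randomization and $c_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. Its conditional variance is at most $\sigma_t^2$, where $\sigma_t\in[0,1]$ is $\mathcal F_t$-measurable.

A larger sub-Gaussian parameter is handled by rescaling the rewards.

**Assumption 2.** For known $A,D>0$, we have $\|\theta^\star\|_2\le A$, $\|\phi_{x,c}\|_2\le D$ and $r(x,c)\in[0,1]$.

**Assumption 3.** For known $0<r_\ell\le r_h\le1$, we have $r_\ell\le r(b_t,c_t)\le r_h$ almost surely.

The baseline rewards themselves need not be known. Put $\epsilon=\alpha r_\ell$, where $\alpha\in(0,1)$. The performance constraint is
$$\sum_{i\le t}r(x_i,c_i)\ge(1-\alpha)\sum_{i\le t}r(b_i,c_i)\qquad\text{for all }t.\tag{1}$$
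Write $\bar r_t(x)=\mathbb E_{c\sim\mu_t}r(x,c)$, and let $x_t^\star$ maximize $\bar r_t$. The regret and the pseudo-regret are
$$R_T=\sum_{t\le T}\big(r(x^\star_t,c_t)-r(x_t,c_t)\big),\qquad \bar R_T=\sum_{t\le T}\big(\bar r_t(x^\star_t)-\bar r_t(x_t)\big).$$
They have the same expectation. Define the context variance $v_t=\max_x\operatorname{Var}_{c\sim\mu_t}r(x,c)$, and set
$$s_t^2=\begin{cases}\sigma_t^2+v_t&\text{in the hidden model},\\ \sigma_t^2&\text{in the disclosed model},\end{cases}\qquad \Lambda_T=\sum_{t\le T}s_t^2.$$
Note that $s_t^2\le2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide logarithmic factors.

## III. Related Work

Conservative exploration was analyzed for finitely many arms in [2] and for contextual linear bandits in [3]. The refinement in [6] and the regression-oracle algorithms in [8] keep a quadratic dependence on $1/\epsilon$ when the baseline gap can vanish. For a fixed action set and baseline gap $\Delta_0$, [7] proves matching bounds of order $d\sqrt T+d^2\Delta_0/(\epsilon(\epsilon+\Delta_0))$. Constraints on realized rewards are treated in [9], certificates for uncertain baselines in [10], and constraints on a separate realized cost in [11]. None of these works gives a cost of conservatism that adapts to unknown, time-varying variances.

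Context distributions were introduced in [4], where linear UCB [5] is applied to expected features and has regret $\tilde O(d\sqrt T)$ in both models. The algorithm of [1] adds the safety test of [3]. That test uses expected features, whereas (1) concerns realized contexts. We control the difference explicitly and do not rely on the proofs in [1].

Without constraints, [12] attains regret $\tilde O(d\sqrt{\Lambda_T}+d)$ with unknown variances, and [13] proves lower bounds for prescribed variance sequences. The unconstrained part of our rate is therefore known. Our contribution is its interaction with the constraint. A conservative learner must often stay with the baseline, and in those rounds it learns nothing about the variance of the other actions.

We use several existing ideas. Weighting observations by their uncertainty comes from [12], [15], and measuring variance through residuals comes from [12]. Learning from a random subset of rounds is the device of label-efficient prediction [16]. Our lower bounds combine the hypercube construction [17] with the budget argument of [2], [7]. Environments that set the variance according to the learner's action appear in [14].

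## IV. Solution Approach: Variance-Adaptive Conservative UCB

The algorithm works in epochs of doubling length. Each epoch has a budget $B$ for losses relative to the baseline and is divided into *runs*. A run builds a fresh confidence set and ends when its residuals become too large. The next run tolerates four times as much variance. It does so by learning more slowly while the budget permits, and otherwise by exploring in a smaller random fraction of the rounds.

Epoch $k\ge1$ consists of rounds $N,\dots,2N-1$, where $N=2^k$. Given $\delta\in(0,1)$, its parameters are
$$K=k+1,\qquad \iota=\log\frac{10K^3}{\delta},\qquad m=2+\sqrt{2\log(2N)},\qquad \beta_0=300m\iota,$$
$$\Gamma=1+16d\log(1+ADN),\qquad B=\frac{\epsilon N}2,\qquad \beta^*=\frac B{4K\Gamma}.$$
The epoch is *late* if $\beta^*\ge2\sqrt N\beta_0$ and *early* otherwise. Its threshold is $\tau=0$ if it is late and $\tau=r_h\beta_0/\beta^*$ if it is early. Run $j=0,1,\dots$ uses
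$$\beta_j=\min\big\{2^j\beta_0,\ \max\{\beta_0,\beta^*\}\big\},\qquad p_j=\frac{\beta_j^2}{4^j\beta_0^2}.$$

Let $f_t(x)=\mathbb E_{c\sim\mu_t}\phi_{x,c}$ in the hidden model and $f_t(x)=\phi_{x,c_t}$ in the disclosed model. A run maintains the set $\mathcal B=\{\theta:\|\theta-\hat\theta\|_M\le1\}$, where $\|u\|_M^2=u^\top Mu$. With $[\cdot]_0^1$ denoting projection onto $[0,1]$, define
$$\mathrm{UCB}_t(x)=\mathbb E\Big[\big[\hat\theta^\top f_t(x)+\|f_t(x)\|_{M^{-1}}\big]_0^1\,\Big|\,\mathcal F_t\Big].$$
Define $\mathrm{LCB}_t(x)$ in the same way with a minus sign, and let $w_t(x)=\mathrm{UCB}_t(x)-\mathrm{LCB}_t(x)$. The expectation is over $c_t\sim\mu_t$ and is redundant in the hidden model.

**Algorithm 1.** Play $b_1$ in round 1. Start each epoch with run $j=0$. Start each run with $\hat\theta=0$, $M=I/(4A^2)$ and $S=0$. In round $t$:

1. Find $x'_t\in\arg\max_x\mathrm{UCB}_t(x)$.
2. If $\mathrm{LCB}_t(x'_t)-\mathrm{UCB}_t(b_t)\ge\tau$, call the round *certified* and set $x_t^0=\tilde x_t=x'_t$. Otherwise set $x_t^0=b_t$, and let $\tilde x_t$ maximize $w_t(\cdot)$ over $\{x'_t,b_t\}$.
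3. Put $w_t=w_t(\tilde x_t)$ and draw $\xi_t\sim\mathrm{Bernoulli}(p_j)$.
4. If $\xi_t=1$ and $w_t\ge\tau$, play $\tilde x_t$ and perform the update (2). Otherwise play $x_t^0$ and do not update.
5. If $S>\beta_j^2/(100\iota)$, *terminate* the run and start run $j+1$.

**Construction of the confidence set.** In an update, let $f=f_t(x_t)$ and let $\tilde y$ be the projection of $y_t$ onto $[2-m,m-1]$. Put
$$W=\|f\|_{M^{-1}},\quad a=\frac1{\max\{1,W\}},\quad \omega=\frac a{\beta_jW},\quad e=\tilde y-\hat\theta^\top f,\quad z=ae,$$
with $\omega=0$ if $f=0$. The new state is
$$M^+=M+\omega ff^\top,\qquad \hat\theta^+=\hat\theta+\omega e\,(M^+)^{-1}f,\qquad S^+=S+z^2.\tag{2}$$
In the hidden model a round takes $O(|\mathcal X|d^2)$ operations, given the expected features.

We use the following standard martingale inequalities; see [18].

**Proposition 1.** Let $(\mathcal H_t)$ be a filtration, let $X_t$ be $\mathcal H_{t+1}$-measurable, and write $\bar X_t=\mathbb E[X_t|\mathcal H_t]$. Each statement holds for all partial sums simultaneously, with probability at least $1-\exp(-\iota)$.

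(a) If $\mathbb E[\exp(X_t)|\mathcal H_t]\le1$, then $\sum X_t\le\iota$.

(b) If $0\le X_t\le\kappa$, then $\sum X_t\le2\sum\bar X_t+\kappa\iota$.

(c) If $0\le X_t\le1$, then $\sum\bar X_t\le2\sum X_t+2\iota$.

(d) If $\lambda>0$ and $|\lambda X_t|\le1/2$, then $\sum(X_t-\bar X_t)\le\lambda\sum X_t^2+\iota/\lambda$.

*Proof.* Part (a) is Ville's inequality. Parts (b) and (c) follow from it using $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$ on $[0,1]$. Part (d) uses $\exp(y-y^2)\le1+y$ for $|y|\le1/2$. ∎

From now on, $\Lambda$ denotes the sum of $s_t^2$ over the rounds of the current epoch played so far.

**Proposition 2.** Fix an epoch and a run $j$. With probability at least $1-2\exp(-\iota)$, we have $\theta^\star\in\mathcal B$ throughout the run, and the run terminates only if
$$4^j\beta_0^2<800\,\iota\Lambda.\tag{3}$$

*Proof.* Write $\beta=\beta_j$, $p=p_j$, $H=\beta^2/(100\iota)$ and $Q=\|\theta^\star-\hat\theta\|_M^2$. Initially $Q\le1/4$. For an update define
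$$g=f^\top(\theta^\star-\hat\theta),\qquad h=g/W,\qquad u=\min\{1,W\},\qquad \zeta=\tilde y-f^\top\theta^\star,$$
with $h=0$ if $f=0$. Then $|h|\le\sqrt Q$ and $z=uh+a\zeta$. Expanding (2) and using $M^+\succeq M$ gives
$$Q^+\le Q+\omega g^2-2\omega eg+\omega^2e^2W^2=Q+\frac{uh^2-2hz}\beta+\frac{z^2}{\beta^2}.\tag{4}$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$, $\xi_t$ and $f_t(x_t)$. In both models, given $\mathcal G_t$, the reward $y_t$ has mean $f^\top\theta^\star\in[0,1]$ and variance at most $s_t^2$. Projection cannot increase the distance to this mean. Also $|\tilde y-y_t|\le(|\eta_t|-m+2)_+$, whose expectation is at most $\int_{m-2}^\infty2\exp(-x^2/2)\,dx\le1/N$. Hence
$$|\zeta|\le m-1,\qquad |\mathbb E[\zeta|\mathcal G_t]|\le1/N,\qquad \mathbb E[\zeta^2|\mathcal G_t]\le s_t^2.$$

Let $X_t=-hz$ on those updates of the run that start with $Q\le1$, and $X_t=0$ in all other rounds. On these updates, $|X_t|\le m$ and $\mathbb E[X_t|\mathcal G_t]\le-uh^2+1/N$. Proposition 1(d) with $\lambda=8\iota/\beta$ gives, summing over these updates,
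$$\sum(uh^2-hz)\le1+\frac{8\iota S}\beta+\frac\beta8.\tag{5}$$
An update requires $\xi_t=1$. So Proposition 1(b), with the filtration $(\mathcal F_t)$, gives
$$\sum\zeta^2\le2p\Lambda+m^2\iota,\tag{6}$$
where the sum is over all updates of the run. Assume that (5) and (6) hold.

Suppose that $Q\le1$ before each update so far. Before the latest update $S\le H$, so afterwards $S\le H+m^2\le2H$. Summing (4) and using (5), we get
$$Q+\frac1\beta\sum uh^2\le\frac12+\frac2\beta+\frac{17\iota S}{\beta^2}\le0.84+\frac2\beta\le1.$$
By induction, $Q\le1$ and $\sum uh^2\le\beta$ throughout the run.

At termination, the identity $z=uh+a\zeta$ and (6) give
$$H<S\le2\beta+4p\Lambda+2m^2\iota.$$
Since $\beta\ge300m\iota$ and $m\ge3$, both $2\beta$ and $2m^2\iota$ are at most $H/4$. Thus $p\Lambda>H/8$, which is (3). ∎

## V. Regret Analysis

We first bound the confidence widths. We then use them to control both the constraint and the regret.

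**Lemma 1.** Fix an epoch and a run $j$. With probability at least $1-2\exp(-\iota)$,
$$\sum_{\text{updates of run }j}w_t\le\Gamma\beta_j,\qquad \sum_{\text{rounds of run }j}w_t\mathbf 1\{w_t\ge\tau\}\le\frac{\Gamma\beta_j}{p_j}.$$

*Proof.* An update multiplies $\det M$ by $1+u/\beta_j$. Since $W\ge\|f\|_2/\sqrt{\|M\|}$, we have $\omega\|f\|_2^2\le D\sqrt{\|M\|}$. An update therefore increases $\sqrt{\|M\|}$ by at most $D/2$. Its initial value is $1/(2A)$, so $\det M$ grows by a factor of at most $(1+ADN)^{2d}$ during the run. Using $x\le2\log(1+x)$ on $[0,1]$, we obtain
$$\sum u\le4\beta_jd\log(1+ADN).$$

Let $X_t=u$ on updates of the run and $X_t=0$ otherwise. By definition,
$$w_t\le2\,\mathbb E\big[\min\{1,\|f_t(\tilde x_t)\|_{M^{-1}}\}\,\big|\,\mathcal F_t\big].$$
Hence $2\mathbb E[X_t|\mathcal F_t,\xi_t]\ge w_t$ on updates, and $2\mathbb E[X_t|\mathcal F_t]\ge p_jw_t\mathbf 1\{w_t\ge\tau\}$ in every round of the run. Apply Proposition 1(c) with each of these two filtrations, and note that $4\sum u+4\iota\le\Gamma\beta_j$. ∎

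Let $\mathcal E$ be the event that the conclusions of Proposition 2 and Lemma 1 hold for every epoch $k$ and every run $j\le k$. Since $\Lambda\le2N$, inequality (3) implies $4^j<N$. On $\mathcal E$ we therefore have three facts:

- Each epoch has at most $K$ runs.
- $\mathrm{LCB}_t(x)\le\bar r_t(x)\le\mathrm{UCB}_t(x)$ for all $x$ and all $t\ge2$.
- In a late epoch, every run that starts has $2^j\beta_0\le2\sqrt N\beta_0\le\beta^*$. Hence $p_j=1$ and every round is an update.

**Lemma 2.** On $\mathcal E$, for $t\ge2$,
$$\bar r_t(x_t^\star)-\bar r_t(x'_t)\le w_t\qquad\text{and}\qquad\bar r_t(x_t^\star)-\bar r_t(x_t)\le\tau+2w_t.$$

*Proof.* We have $\bar r_t(x_t^\star)\le\mathrm{UCB}_t(x'_t)$ and $w_t(x'_t)\le w_t$, which gives the first claim. If $x_t\ne x'_t$, the round is not certified and $x_t=b_t$. Its regret is at most $\mathrm{UCB}_t(x'_t)-\mathrm{LCB}_t(b_t)<\tau+w_t(x'_t)+w_t(b_t)$. ∎

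An action that beats the baseline in expectation can still lose for the realized context. The next lemma accounts for such losses.

**Lemma 3.** Fix an epoch. On $\mathcal E$, outside an event of probability at most $\exp(-\iota)$, every partial sum of $r(b_t,c_t)-r(x_t,c_t)$ over the epoch is at most $B$.

*Proof.* Put $Z_t=r(x_t,c_t)-r(b_t,c_t)$, $G_t=\bar r_t(x_t)-\bar r_t(b_t)$ and $\lambda=2\iota/B$. The variable $Y=(Z_t+r_h)/2$ lies in $[0,1]$. By convexity and $1-\exp(-x)\ge x/(1+x)$,
$$\exp(-2\lambda Y)\le1-\frac{2\lambda}{1+2\lambda}Y.$$
It follows that $\mathbb E[\exp(-\lambda Z_t)|\mathcal F_t,\xi_t]\le\exp(\lambda\chi_t)$, where
$$\chi_t=\frac{2\lambda r_h-G_t}{1+2\lambda}\,\mathbf 1\{x_t\ne b_t\}.$$
Proposition 1(a) gives $-\sum Z_t\le\sum\chi_t+B/2$. It remains to show that $\sum\chi_t\le B/2$.

Since $G_t\ge-r_h$, we have $\chi_t\le r_h$. If $x_t\ne b_t$, then $x_t=x'_t$, so $G_t\ge-w_t$ by Lemma 2. Thus
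$$\chi_t\le\min\{r_h,\ 2\lambda r_h+w_t\}.\tag{7}$$

In an early epoch, $\tau=4K\Gamma\beta_0r_h/B\ge2\lambda r_h$. Certified rounds have $G_t\ge\tau$ and hence $\chi_t\le0$. Any other round with $x_t\ne b_t$ is an update with $w_t\ge\tau$, and (7) gives $\chi_t\le w_t\min\{r_h/\tau,2\}$. By Lemma 1,
$$\sum\chi_t\le\min\{\beta^*/\beta_0,2\}\cdot K\Gamma\max\{\beta_0,\beta^*\}\le2K\Gamma\beta^*=B/2.$$

In a late epoch every round is an update, so (7) and Lemma 1 give
$$\sum\chi_t\le2\lambda N+K\Gamma\beta^*=\frac{4\iota N}B+\frac B4\le\frac B2.$$
The last step uses $B\ge8\beta_0\sqrt N$. ∎

**Lemma 4.** On $\mathcal E$, the pseudo-regret of any initial segment of an epoch is at most an absolute constant times
$$\Gamma\beta_0+\Gamma\sqrt{\iota\Lambda}+\mathbf 1\{\text{early}\}\,\frac{K\Gamma}\epsilon\Big(\beta_0r_h+\frac{\Gamma\iota\Lambda}N\Big).\tag{8}$$

*Proof.* Let $J$ be the last run in the segment. By Lemmas 1 and 2, the pseudo-regret is at most $3\tau N+2\Gamma\sum_{j\le J}\beta_j/p_j$. In an early epoch $\tau N=8K\Gamma\beta_0r_h/\epsilon$, and in a late epoch $\tau=0$.

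Run $0$ contributes $\beta_0$ to the sum. For $j\ge1$,
$$\frac{\beta_j}{p_j}=\frac{4^j\beta_0^2}{\beta_j}\le2^j\beta_0+\mathbf 1\{\text{early}\}\frac{4^j\beta_0^2}{\beta^*}.$$
If $J\ge1$, then run $J-1$ terminated, so $4^J\beta_0^2<3200\,\iota\Lambda$ by (3). Summing the two geometric series and substituting $\beta^*=\epsilon N/(8K\Gamma)$ gives (8). ∎

We can now state the main theorem. Let
$$L_T=\log\frac{(3+AD)T}\delta,\qquad L_0=\log\frac{(3+AD)d}{\epsilon\delta}.$$

**Theorem 1.** Suppose Assumptions 1–3 hold, in either model. There is $T_0\lesssim d^2L_0^7/\epsilon^2$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies (1) and, for all $T$,
$$\bar R_T\lesssim dL_T^2\sqrt{\Lambda_T}+dL_T^4+\frac{L_0^5}{\alpha r_\ell}\Big(d\,r_h+d^2\sum_{t\le\min\{T,T_0\}}\frac{s_t^2}t\Big),\tag{9}$$
$$R_T-\bar R_T\lesssim\sqrt{L_T\textstyle\sum_{t\le T}v_t}+L_T.\tag{10}$$

*Proof.* The event $\mathcal E$ and the conclusion of Lemma 3 for all epochs hold except with probability
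$$\sum_{k\ge1}(4K+1)\exp(-\iota)\le\frac\delta2\sum_{K\ge2}K^{-2}<\frac\delta2.$$
At a time $t$ in epoch $k$, the total loss relative to the baseline is then at most
$$\sum_{i=1}^k\epsilon2^{i-1}\le\epsilon t\le\alpha\sum_{i\le t}r(b_i,c_i).$$
This proves (1).

In an epoch of length $N$ we have $K,\iota\lesssim L_N$, $\Gamma\lesssim dL_N$ and $\beta_0\lesssim L_N^{3/2}$. An early epoch satisfies $\sqrt N<16K\Gamma\beta_0/\epsilon$, so $N\lesssim d^2L_N^7/\epsilon^2$. Taking logarithms gives $L_N\lesssim L_0$. Hence there are $O(L_0)$ early epochs, and they all end by a time $T_0$ of the stated size.

Now sum (8) over the $O(L_T)$ epochs and add $1$ for the first round. Use Cauchy–Schwarz for the second term of (8). For the last term, use $\Lambda/N\le2\sum s_t^2/t$, with the sum over the segment. This gives (9).

Finally, $R_T-\bar R_T$ is a martingale whose increments are bounded by $2$ and have conditional variance at most $4v_t$. Apply Proposition 1(a), using $\exp(y)\le1+y+y^2$ for $|y|\le1$, and take a union bound. With probability at least $1-\delta/2$, for all $i\ge1$ and all $T$,
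$$R_T-\bar R_T\le4\cdot2^{-i}\sum_{t\le T}v_t+2^i\log(4i^2/\delta).$$
Optimizing over $i\le\log_2(2T)$ gives (10). ∎

**Remark 1.** Suppose the baseline rewards are revealed, as in [1], but $r_\ell$ and $r_h$ are unknown. Take $r_h=1$, and let $B$ be $\alpha$ times the baseline reward of rounds $N/2,\dots,N-1$. Then $B\ge\epsilon N/2$, and the budgets sum to at most $\alpha$ times the past baseline reward. The same proof applies.

**Remark 2.** The leading term $O(d\sqrt T\,L_T)$ of [1], for fixed $A$ and $D$, can be guaranteed together with (9). Intersect each interval $[\mathrm{LCB}_t(x),\mathrm{UCB}_t(x)]$ with the linear UCB interval of [4], computed from all rounds. This adds $\delta$ to the failure probability, and the proof is unchanged because widths only shrink. In late epochs $\tilde x_t$ is always played. By Lemma 2, their pseudo-regret is then at most twice the sum of the linear UCB widths of the played actions, which is $O(d\sqrt T\,L_T)$ [4], [5]. The early epochs contribute $\tilde O(d^2/\epsilon)$, independently of $T$.

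## VI. Lower Bounds and Minimax Regret

In this section $d\ge2$, $\alpha\le1/2$, $\delta\le1/8$ and $A=D=2$. The baseline reward is a known constant $\rho\in(0,1/2]$, so $r_\ell=r_h=\rho$ and $\epsilon=\alpha\rho$. Write $q=d-1$.

An instance *fits* a profile $\gamma\in[0,1]^T$ if $s_t\le\gamma_t$ for all $t\le T$. Let $\mathfrak R(\gamma)$ be the minimax value of $\mathbb ER_T$ over these instances. The minimum is over learners that know $\gamma$ and satisfy (1) with probability at least $1-\delta$ on each such instance. Unless stated otherwise, the results hold in both models.

**Lemma 5.** $\mathfrak R(\gamma)\gtrsim\min\{T,d/\alpha\}$, even for $\gamma=0$.

*Proof.* Use a single context and no noise. The baseline has feature $(\rho,0)$, and action $i\le q$ has feature $(0,\mathbf e_i)$, where $\mathbf e_i$ is a standard basis vector. Let $t=\min\{T,\lfloor q/(2\alpha)\rfloor\}$.

Under $\theta^\star=(1,0)$, constraint (1) permits at most $\alpha t\le q/2$ non-baseline plays by time $t$. So some action $i$ remains unplayed up to time $t$ with probability at least $1/4$. This event has the same probability under $\theta^\star=(1,\mathbf e_i)$, where it implies regret at least $t/2$. ∎

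**Lemma 6.** Let $t\le T$, and suppose that $\gamma_i\ge s>0$ on a set $\mathcal T\subseteq\{1,\dots,t\}$ of size $n\ge1$. Then
$$\mathfrak R(\gamma)\gtrsim n\min\Big\{\rho,\ \frac{ds}{\sqrt n}+\frac{d^2s^2}{\epsilon t}\Big\}.$$
In the hidden model with $s\le\rho/2$, this holds already for instances with $\eta\equiv0$.

*Proof.* **Construction.** Let $0<\Delta\le\rho/4$. The non-baseline actions are $x\in\{-1,1\}^q$. Set $\theta^\star=(1,\vartheta/\sqrt q)$, with $\vartheta$ uniform on $\{-1,1\}^q$. The baseline always has feature $(\rho,0)$ and no noise, and so does every action outside $\mathcal T$. Call a non-baseline play in $\mathcal T$ a *trial*. It returns
$$y=\rho-\tfrac34\Delta+\Delta\langle x,\vartheta\rangle/q+s\nu,$$
where $\nu$ is drawn independently with density $\cos^2(\pi\nu/2)$ on $[-1,1]$.

We realize this in two ways. In the first version, $s\nu$ is observation noise and the feature is $(\rho-\frac34\Delta,\ \Delta x/\sqrt q)$. In the second version, for $s\le\rho/2$, the hidden context is $\nu$, the term $s\nu$ is added to the first feature coordinate, and $\eta=0$. Both versions satisfy the assumptions and fit $\gamma$.

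**Information.** Put $P=1+\lfloor q^2s^2/(640\Delta^2)\rfloor$. If the learner makes fewer than $P$ trials, append fictitious trials of a fixed action. Given the learner's random seed, each trial action is a function of the earlier trial rewards.

The square root of the density of $\nu$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. The Hellinger affinity between this density and its shift by $h$ is therefore at least $1-\pi^2h^2/8$. Flipping one coordinate of $\vartheta$ produces a shift of size $2\Delta/(qs)$.

Integrating one trial at a time, the two laws of the first $P-1$ trial rewards have affinity at least
$$1-\frac{5(P-1)\Delta^2}{q^2s^2}\ge1-\frac1{128}.$$
Their total variation distance is thus at most $\sqrt{2/128}=1/8$. Consequently, every $X\in[-1,1]^q$ determined by the seed and these rewards satisfies
$$\mathbb E\langle X,\vartheta\rangle/q\le1/8.\tag{11}$$

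**Case 1: $P\ge n/2$.** Represent the baseline by $X=0$. The pseudo-regret of playing $X$ in a round of $\mathcal T$ is at least $\Delta/4-\Delta\langle X,\vartheta\rangle/q$. Inequality (11) applies to each of the first $\lceil n/2\rceil$ rounds of $\mathcal T$. Hence $\mathbb ER_T\ge n\Delta/16$.

**Case 2: $P<n/2$ and $P\Delta/8>\epsilon t$.** Let $\kappa$ be the average of $\langle x,\vartheta\rangle/q$ over the first $P$ trials. By (11) and Markov's inequality for $1+\kappa$, we have $\kappa<1/2$ with probability at least $1/4$. In the first version these trials then lose at least $P\Delta/4$ relative to the baseline.

In the second version, $s\sum\nu$ is subtracted from this loss. Suppose for now that $q\ge810$ in that version. Chebyshev's inequality gives
$$\mathbb P\Big[s\sum\nu\ge\frac{P\Delta}8\Big]\le\frac{64s^2}{P\Delta^2}\le\frac{64\cdot640}{q^2}\le\frac1{16}.$$

So in either version, with probability at least $\frac14-\frac1{16}-\delta\ge\frac1{16}$, the first $P$ trials lose more than $\epsilon t$ and yet (1) holds. On this event some of these trials are fictitious. The learner then plays the baseline in at least $n/2$ rounds of $\mathcal T$, at a cost of $\Delta/4$ each. Hence $\mathbb ER_T\ge n\Delta/128$.

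**Choice of $\Delta$.** The choice $\Delta=\min\{\rho/4,\ qs/\sqrt{640n}\}$ falls under Case 1. The choice
$$\Delta=\min\{\rho/4,\ q^2s^2/(5120\,\epsilon t)\}\tag{12}$$
gives $P\Delta/8>\epsilon t$, so it falls under one of the two cases. The larger of the two resulting bounds proves the claim.

It remains to treat the second version with $q<810$. There, $n\min\{\rho,d^2s^2/(\epsilon t)\}\lesssim\min\{T,d/\alpha\}$, so Lemma 5 replaces the choice (12). ∎

Let $n_t$ be the position of round $t$ when the rounds are sorted by decreasing $\gamma_t$, with ties broken by time. For $a>0$ define
$$F_a(\gamma)=\min\Big\{T,\frac d\alpha\Big\}+\sum_{t\le T}\min\Big\{a,\ \frac{d\gamma_t}{\sqrt{n_t}}+\frac{d^2\gamma_t^2}{\alpha\rho\,t}\Big\}.$$

**Theorem 2.** For every $T$ and every $\gamma\in[0,1]^T$,
$$\frac{F_\rho(\gamma)}{\log^2(3T)}\lesssim\mathfrak R(\gamma)\lesssim L_T^5\,F_1(\gamma).$$
Since $F_1\le F_\rho/\rho$, this gives $\mathfrak R(\gamma)=\tilde\Theta(F_1(\gamma))$ for any fixed $\rho$. If $\gamma$ is nonincreasing, Algorithm 1 with confidence parameter $\delta/T$ attains the upper bound without knowing $\gamma$.

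*Proof.* **Lower bound.** Lemma 6, applied to the first $n_t$ rounds in the sorted order, gives
$$\min\{\rho,\ d\gamma_t/\sqrt{n_t}\}\lesssim\mathfrak R(\gamma)/n_t.$$
The sum of these terms over $t$ is $O(\mathfrak R(\gamma)\log(3T))$.

Next sort each block $[2^k,2^{k+1})\cap[1,T]$ separately. If round $t$ has position $n$ in its block, apply Lemma 6 to the first $n$ rounds in that order. They all occur before time $2t$, so
$$\min\{\rho,\ d^2\gamma_t^2/(\epsilon t)\}\lesssim\mathfrak R(\gamma)/n.$$
The sum of these terms is $O(\mathfrak R(\gamma)\log^2(3T))$. Lemma 5 covers the remaining term of $F_\rho$.

**Upper bound.** We may assume $T\ge d/\alpha$, since otherwise $F_1\ge T$. Let $\mathcal J$ be the set of rounds whose summand in $F_1$ equals $1$, so that $|\mathcal J|\le F_1$. Run Algorithm 1 with confidence parameter $\delta/T$, but play the baseline without updating on $\mathcal J$. These rounds change neither the state nor the loss relative to the baseline. Sections IV and V therefore apply to the other rounds, with $\Lambda$ summed over those rounds only.

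For $t\notin\mathcal J$, each of the first $n_t$ rounds in the sorted order contributes at least $d\gamma_t/\sqrt{n_t}$ to $F_1$. Thus $d^2\gamma_t^2\le F_1^2/n_t$, and we have
$$d\sqrt{\textstyle\sum_{t\notin\mathcal J}\gamma_t^2}\le F_1\sqrt{\log(3T)},\qquad \sum_{t\notin\mathcal J}\frac{d^2\gamma_t^2}{\epsilon t}\le F_1.$$
Summing (8) gives $O(L_T^5F_1)$. The failure event adds at most $1$ in expectation.

If $\gamma$ is nonincreasing, then $\mathcal J$ is an initial segment, and the epochs that meet it contain at most $2|\mathcal J|$ rounds. For the unmodified algorithm, bound the regret of these epochs by their length and apply (8) to the others. ∎

**Corollary 1.** The following minimax rates hold. Algorithm 1 with confidence parameter $\delta/T$ attains them without knowing $s$ or $V$.

(a) For any $\rho\le1/2$, if $s_t\le s\le1$ for all $t$ and $T\ge(d+d^2s^2/\rho^2)/\alpha$, the rate is
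$$\tilde\Theta\Big(ds\sqrt T+\frac d\alpha+\frac{d^2s^2}{\alpha\rho}\Big).$$

(b) If $\rho=1/2$ and the only variance restriction is $\Lambda_T\le V$, where $V\le T$, the rate is
$$\tilde\Theta\Big(\min\Big\{T,\ \ d\sqrt V+\frac d\alpha+\min\Big\{d\sqrt{\frac V\alpha},\ \frac{d^2}\alpha\Big\}\Big\}\Big).$$

*Proof.* Part (a) follows from (8), Lemma 5, and Lemma 6 with $n=t=T$.

For the upper bound in (b), an epoch costs at most $N$ and has $\Lambda\le\min\{V,2N\}$. Combine (8) with
$$\min\{N,\ d^2\Lambda/(\epsilon N)\}\le\min\{d\sqrt{V/\epsilon},\ 2d^2/\epsilon\}.$$

For the lower bound, Lemma 5 gives $\min\{T,d/\alpha\}$, and Lemma 6 with $n=t=T$ and $s^2=V/T$ gives $\min\{T,d\sqrt V\}$. Put $V'=\min\{V,d^2/\alpha\}$. We may assume $d\sqrt{V'/\alpha}\ge1$, since otherwise Lemma 5 covers the last term. Let $t=\min\{T,\lceil d\sqrt{V'/\alpha}\rceil\}$, which is at least $V'$. Lemma 6 on the first $t$ rounds, with $s^2=V'/t$, gives regret $\gtrsim t$. ∎

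By part (b), when $1/\alpha\le V\le d^2/\alpha$ and $T$ is large, the constraint multiplies the unconstrained rate $d\sqrt V$ by $\alpha^{-1/2}$.

To isolate the effect of hiding the contexts, take $\rho=1/2$, $\eta\equiv0$ and $v_t\le v\le1/16$. In the hidden model, Lemma 6 forces regret $\gtrsim d\sqrt{vT}+d^2v/\alpha$ for large $T$. In the disclosed model $s_t=0$, and Theorem 1 gives expected regret $\tilde O(d/\alpha)$. The loss caused by never seeing the contexts therefore grows as $\sqrt T$.

The UCB algorithms of [1], [3], [6] are deterministic. Our last result shows that no deterministic rule can achieve (9).

**Theorem 3.** Let $\rho=1/2$ and $T=2\lceil d^2/\alpha\rceil$. Consider a deterministic learner that is not told the variances and satisfies (1) with probability at least $7/8$ on every instance. There is an instance on which it has $\mathbb ER_T\gtrsim d^2/\alpha$, while the bound (9) is $\tilde O(d^2+d/\alpha)$.

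*Proof.* Use the first version of the construction in Lemma 6, with $\mathcal T=(T/2,T]$, $s=1$, $t=T$ and $\Delta$ given by (12). Then $\Delta\gtrsim1$ and $P\lesssim d^2$.

The environment can predict a deterministic learner's action from $\mathcal F_t$. Let it keep the noise only in the first $P$ rounds of $\mathcal T$ in which this action is not the baseline, and set $\eta_t=0$ in all other rounds. The interaction is unchanged up to the $P$-th trial, and the proof of Lemma 6 uses nothing beyond that point. So $\mathbb ER_T\gtrsim T\Delta\gtrsim d^2/\alpha$ for some $\vartheta$.

On this instance $\Lambda_T\le P\lesssim d^2$ and $\sum_ts_t^2/t\le2P/T\lesssim\alpha$. Substituting into (9) completes the proof. ∎

## VII. Conclusion

We gave a conservative algorithm for linear bandits with context distributions whose regret, including the part due to the constraint, adapts to unknown variances. Up to logarithms, uncertainty in round $t$ adds at most $d^2s_t^2/(\alpha r_\ell t)$ to the cost of the constraint. Our lower bounds show that this dependence is necessary and that adapting to it requires randomization.

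Some gaps remain. The logarithmic factors are not sharp. The term $d\,r_h/(\alpha r_\ell)$ is shown to be necessary only when $r_h$ and $r_\ell$ are comparable. For a small baseline reward $\rho$, the two sides of Theorem 2 can differ by a factor of up to $1/\rho$. Finally, for profiles that are not nonincreasing, the matching upper bound in Theorem 2 uses the profile to skip rounds, and we do not know whether this knowledge is needed.
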